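# Compiling Programs into Data: Provable Ground Truth for Trained Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compiling a program into weights gives a transformer whose mechanism is known, but says little about transformers that are trained. We show that a program can be compiled into a *task* instead. Given the computational graph of a program made of attention lookups, we construct a data distribution on which every accurate transformer follows that graph. Every variable of the program appears in the residual stream, each is built from its arguments in an earlier layer, and the relevant tokens are combined in no other way. When the graph is a binary tree, it can be read back exactly from the activations. The guarantee covers softmax transformers of any constant depth, any width and any attention mask, provided their norms are at most a small power of the context length. It assumes nothing about how the weights were obtained.

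## 1 Introduction

To evaluate an interpretability method, one needs a model whose mechanism is already known. Tracr (Lindner et al., 2023) supplies such models by compiling RASP programs (Weiss et al., 2021) into weights. Its authors identify two obstacles. Findings about compiled models need not transfer to learned ones. And the ground truth is fragile: after they trained a single projection matrix, their sorting model remained accurate but no longer matched its program's encoding.

Both obstacles arise because accuracy does not usually determine mechanism. Networks trained on one task can find different algorithms (Zhong et al., 2023) and different circuits (He et al., 2026). Benchmarks therefore impose a mechanism on the weights, on the architecture, or through a loss on the activations.

We ask whether the data alone can impose it, and prove that it can. The idea is to split the key of each lookup into random shares, one for each token that the lookup should depend on, and to hide these tokens among many distractors. A model can then find the tokens only by assembling them as the program does.

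The paper has three parts:

1. We give a compiler from lookup programs to tasks (Section 3).
2. We prove that every accurate transformer with bounded norms follows the program's computational graph, and that the edges of the graph are causal under activation patching (Theorem 4.1).
3. For binary trees, we prove that the sets of tokens held by residual vectors are exactly the program's variables (Theorem 4.2).

The guarantee is asymptotic and concerns the flow of information, not its encoding. Section 6 discusses these limits. The appendices contain complete proofs.

## 2 Background

### 2.1 Transformers with Bounded Norms

A transformer with $L$ layers computes a *residual vector* $h_i^\ell$ for each position $i$ and layer $0\le\ell\le L$. The vector $h_i^0$ is any function of $i$ and the token at $i$. Later vectors are

$$h_i^\ell=\Phi\Big(h_i^{\ell-1}+\sum_{\text{heads}}\sum_j\alpha_{ij}V(h_j^{\ell-1})\Big),\qquad \alpha_{ij}=\operatorname{softmax}_j\big\langle Q(h_i^{\ell-1}),K(h_j^{\ell-1})\big\rangle .$$

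The softmax runs over a fixed nonempty set of positions visible from $i$, so any mask is allowed. The maps $\Phi,Q,K,V$ may vary with the layer and position, and $Q,K,V$ also with the head. The prediction at $i$ is a softmax over logits that are functions of $h_i^L$.

For $B\ge2$, we call the model **$B$-bounded** if:

- each layer has at most $B$ heads;
- the maps $\Phi,Q,K,V$ and each logit are $B$-Lipschitz;
- on every input, all residual vectors, queries, keys and values have Euclidean norm at most $B$.

Width, precision and parameter count are unrestricted. A standard transformer whose embedding norms, bias norms, operator norms and head count are at most $\beta\ge2$ is $\beta^{O(L)}$-bounded. Rotary embeddings and layer norm with a positive stabilising constant can be absorbed into the maps.

### 2.2 Lookup Programs

Consider a RASP program in which each selector picks one position. To compute one output, a position looks up other positions, which may have made lookups of their own. The positions involved form a tree. We keep this wiring and call its vertices *slots*.

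Formally, a **program** is a rooted tree on the slots $[k]=\{1,\dots,k\}$, with $k\ge2$, together with a strict partial order $\prec$ on the children of each slot. Children are numbered before their parents, so $k$ is the root. Write $T_g$ for the subtree rooted at $g$.

Each slot $g<k$ names a **lookup**, in which the parent $p$ of $g$ attends to $g$. Its key uses everything computed at $g$. Its query uses the token at $p$ and the results of the sibling lookups $c\prec g$. The lookup therefore depends on the slots

$$C_g=\{p\}\cup T_g\cup\bigcup_{c\prec g}T_c .$$

The **variables** of the program are the singletons $\{e\}$ and the sets $C_g$. Inclusion between variables is the dependency order of the computational graph. The *depth* $d(g)$ is the number of lookups in a longest chain $C_{g_1}\subsetneq\dots\subsetneq C_g$. The depth $D$ of the program is the largest $d(g)$.

**Example 1: three hops.** The root $4$ has children $1\prec2\prec3$. The lookups give the variables $\{1,4\}$, $\{1,2,4\}$ and $\{1,2,3,4\}$. Each result feeds the next query.

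**Example 2: a balanced tree.** The root $4$ has children $3\prec2$, and slot $2$ has the child $1$. The lookups give $\{1,2\}$, $\{3,4\}$ and $\{1,2,3,4\}$. The last lookup has both a computed key and a computed query.

Every finite partial order is the dependency order of the lookups of some program: make all lookups children of the root.

## 3 A Compiler from Programs to Tasks

Fix a program and an integer $m\ge2$, and put $b=\lceil3\log m\rceil$. Logarithms are to base two. A token is a *record* with $k$ fields of $b$ bits each. Field $g<k$ serves lookup $g$, and field $k$ is a checksum. We generate an example in four steps.

**1. Share each key.** An *instance* is a tuple of records $x_1,\dots,x_k$, uniformly random subject to

$$\bigoplus_{e\in C_g}x_e[g]=0\qquad\text{for every lookup } g. \tag{1}$$

Draw $m$ independent instances. The first is the *target*, and the rest are distractors.

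**2. Corrupt the distractors.** Give every record an independent, uniformly random *decoy*. Replace each distractor record by its decoy independently with probability $1/2$.

**3. Shuffle.** The prompt is a beginning-of-sequence (BOS) token followed by $k$ blocks, and has length $n=km+1$. Block $e$ lists the $m$ records for slot $e$ in an independent, uniformly random order.

**4. Ask for the checksum.** The label is $\bigoplus_e x_e[k]$ for the target. The model must predict it at the *answer position*, where the target's record sits in block $k$.

The following RASP program has the given wiring and solves the task. Here `.g` extracts field $g$, an empty selection aggregates to zero, and the answer is `out[k].k`.

```
out[p]   = tokens xor (got[c] for every child c of p)
query[g] = tokens xor (got[c] for every sibling c ≺ g)
got[g]   = aggregate(select((block, out[g].g), (g, query[g].g), ==), out[g])
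```

**Proposition 3.1.** *There is a $D$-layer ReLU transformer, causal or bidirectional, with one head per lookup and $B=\operatorname{poly}(k,\log m)$, that gives the label probability at least $1-1/m$ on all but a fraction $k2^k/m$ of examples.*

Appendix A gives the construction. We now show that all other solutions share its structure.

## 4 What Does an Accurate Model Compute?

### 4.1 Measuring Dependence

We examine a model by corrupting the target's tokens. For $S\subseteq[k]$, **run $S$** is the forward pass in which the target's records outside $S$ are replaced by their decoys. Everything else stays fixed. Run $[k]$ is the original example.

Each residual vector is now a function $h(S)$ of the run. Define the influence of a slot $e$ and the strength of a set $J$ of slots by

$$I_e(h)=\max_S\|h(S\cup\{e\})-h(S\setminus\{e\})\|,\qquad \mu_J(h)=\min_{e\in J}I_e(h).$$

A layer can amplify a faint signal, so our thresholds grow with depth:

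$$R=(kB)^{12},\qquad \theta_\ell=\frac{R^{\ell-L}}{2B}.$$

A vector in layer $\ell$ **contains** $J$ if $\mu_J>\theta_\ell$. The **sources** of $h_i^\ell$ are $h_i^{\ell-1}$ and the vectors $h_j^{\ell-1}$ that receive weight at least $\delta/\Gamma$ from a head at $i$ in some run. The parameters $\delta$ and $\Gamma$ are those of the next theorem.

### 4.2 Does the Model Follow the Program?

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Fix a program with $k$ slots, a $B$-bounded transformer with $L\ge1$ layers, and $\delta\in(0,1)$. Put*

$$\Gamma=(2^kB\log m)^{c_0L^3},$$

*and suppose $m\ge\Gamma/\delta^3$. With probability at least $1-\delta$ over the example and its decoys, all of the following hold.*

**(a) The circuit is sparse.** *In each layer, at most $\Gamma/\delta$ vectors contain a variable.*

**(b) There are no shortcuts.** *Let $g$ be a lookup, $e\in T_g$ and $f\notin T_g$. Any vector in layer $\ell$ with $I_e,I_f>3\theta_\ell$ contains all of $C_g$.*

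**(c) Each variable is built from its arguments.** *Let $C'\subsetneq C$ be variables and $\ell\ge1$. Every vector in layer $\ell$ that contains $C$ has a source that contains $C'$. Moreover, suppose that in every run we overwrite the vectors of layer $\ell-1$ that contain $C'$ with their values in run $\emptyset$. Then no vector in the recomputed layer $\ell$ contains $C$.*

**(d) No variable is missing.** *If the model gives the label probability at least $1/m$, then the final vector at the answer position contains every variable.*

For a fixed program and depth, and large $m$, the hypothesis holds with $\delta=m^{-1/4}$ whenever $B\le m^{1/(5c_0L^3)}$. The model may thus be far larger than the one in Proposition 3.1, and may have spare layers.

Let $\tau(g)$ be the first layer in which some vector contains $C_g$. When the condition in (d) holds, parts (c) and (d) give

$$1\le\tau(g')<\tau(g)\le L\qquad\text{whenever } C_{g'}\subsetneq C_g .$$

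So every accurate model determines a valid assignment of the program's lookups to layers, the object that Tracr constructs in its fourth step. If $L=D$, every lookup on a longest chain has $\tau(g)=d(g)$.

A causal mask can fix positions as well. In Example 1 every lookup involves the answer position's own token, on which earlier positions cannot depend. Tracing sources back from the output shows that any accurate three-layer causal model performs hop $t$ in layer $t$, at the answer position.

### 4.3 Can the Program Be Read Back?

When two lookups are unordered, the model may schedule them as it likes. Call a program a **tree program** if every order $\prec$ is total. Then each $C_g$ is the disjoint union of two variables, its *halves* $T_g$ and $C_g\setminus T_g$. The variables form a binary tree with root $[k]$, and every shape of binary tree arises in this way.

Say that a vector **holds** a nonempty set $J$ if it contains $J$ and $\mu_J>4I_f$ for every slot $f\notin J$. This definition does not refer to the program's wiring.

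**Theorem 4.2.** *For a tree program, the following also hold on the event of Theorem 4.1.*

**(a)** *Every set held by any vector is a variable.*

**(b)** *If the model gives the label probability at least $1/m$, then every variable is held by some vector. In the first layer where $C_g$ is held, each vector holding it has two sources that hold its two halves.*

**(c)** *For every residual vector $h$ there are vectors $w_C$, one per variable, such that for all $S$,*

$$\Big\|h(S)-h(\emptyset)-\sum_{\text{variables } C\subseteq S}w_C\Big\|\le\theta_0 .$$

By (a) and (b), the family of held sets *equals* the family of variables. The tree can therefore be recovered from $2^k$ forward passes of any accurate model, with no missing and no spurious nodes.

Part (c) says that across these runs the residual stream is additive over the program's variables. Each variable contributes one vector, which is switched on exactly when all its inputs are intact.

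### 4.4 Why Is There No Other Solution?

The proof has three steps.

First, on a typical prompt each residual vector is sensitive to few of the $m$ instances (Appendix B).

Second, corrupting one token of $C_g$ makes the two sides of lookup $g$ independent. The target's two sides then look like an arbitrary pair among about $m^2$ pairs of fragments. The model has about $km$ positions, and each is sensitive to, or ranks highly, only a few fragments. It is therefore unlikely to bring this pair together anywhere (Appendix C).

Third, a layer that performed two dependent lookups at once would gather three separate fragments. We show that two of them would still rank highly at a common position after the third is corrupted. This contradicts the second step (Appendix D).

Some bound on norms is necessary. With bidirectional attention, one uniform head can copy the whole prompt into separate coordinates at scale $1/n$. Any bounded function of the prompt is then a $\operatorname{poly}(n)$-Lipschitz function of that vector. So when $B$ is a large enough power of $m$, one layer solves the task without intermediate variables.

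## 5 Related Work

Existing ground truth is mostly imposed on the model. Tracr sets the weights, Friedman et al. (2023) constrain the architecture, and Geiger et al. (2022) and Gupta et al. (2024) train with interventions on activations. Tan et al. (2026) note the lack of provably correct circuits for ordinary trained transformers. Zhou et al. (2022) and Bastings et al. (2022) design data so that an accurate model must use known input features. We take their approach inside the model, to intermediate variables and the edges between them. The aim of certifying internals from behaviour also appears in quantum self-testing (Mayers and Yao, 2004).

Other work identifies the solution selected by a particular principle, such as maximum margin (Morwani et al., 2024) or gradient descent on a simplified architecture (Nichani et al., 2024). Wen et al. (2023) characterise two-layer solutions of a Dyck task and find that their attention patterns vary widely. Gonon et al. (2026) design a task on which induction circuits reliably emerge in experiments. We know of no earlier theorem that forces a prescribed computational graph on all accurate multi-layer transformers in a comparable class.

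Chen et al. (2024) prove depth lower bounds for causal transformers of small width and precision. They prevent precomputation by making every step depend on the query, and our shares play a similar role. Their theorem describes models that must fail, whereas ours describes the models that succeed.

Our proof owes most to Rossman (2008) and Li et al. (2017). They bound the size of constant-depth circuits by tracking which parts of a planted subgraph each gate is sensitive to. We adapt this idea to real-valued residual vectors, design the planted object so that only the program can assemble it, and add a ranking argument that follows the computation layer by layer. The sensitivity bound in Appendix B is a tool assembled from standard parts: Lipschitz estimates for attention (Edelman et al., 2022), the circuit simulation of hard attention (Hao et al., 2022), and random restrictions (Håstad, 1986; Linial et al., 1993). Hahn and Rofin (2024) give related sensitivity bounds.

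## 6 Discussion & Conclusion

We have shown that the computational graph of a lookup program can be written into a task, so that it is inherited by every bounded model that solves the task.

**Applications.** One can train an ordinary transformer on a compiled task, with any optimiser or curriculum, and test a circuit-discovery method against the program. One can also compress, distil or fine-tune a compiled model. As long as the result is accurate and satisfies the norm bound, it still has the program's graph. For these tasks, and at the level of the graph, this answers the question of Lindner et al. of whether a compressed model performs the original computation.

**Limitations.** Our constants are far too large to certify an experiment of practical size, and we do not show that gradient descent finds an accurate model. The compiler preserves a program's wiring but replaces its operations, and it does not handle heads that average many tokens.

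The theorems concern dependence on the target's tokens. They do not fix an encoding, and the vectors $w_C$ may vary between prompts. A source may be attended to only in a corrupted run. Finally, the patching statement covers one layer at a time, since a model with spare layers could recompute an overwritten variable.

## A The Task Is Solvable

*Proof of Proposition 3.1.* Fix a lookup $g$ and two different instances. In one, take the XOR of field $g$ over the displayed records in a nonempty subset of $T_g$. In the other, do the same for a nonempty subset of $C_g\setminus T_g$. The two values are independent and uniform. So with probability at least $1-km^22^k2^{-b}\ge1-k2^k/m$, no such values coincide.

On this event, induction on depth shows that `got[g]`, in the block of $g$'s parent, is zero or an XOR of records from slots in $T_g$ of the position's own instance. Each lookup thus has at most one match. For the target, (1) supplies that match, and the RASP program returns the label.

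To implement the program, store each sequence as a 0/1 vector in its own subspace, and put the head for $g$ in layer $d(g)$. Let $\beta=\ln(100kn)$. Writing bits as $\pm1$, give a record at position $j$ the score

$$\beta\big(\langle\text{query field},\text{key field}\rangle+2b\cdot\mathbf 1[j\text{ is in block }g]\big).$$

Give BOS the score $\beta(3b-1)$ and the value zero. A match scores $3b\beta$, and any other record scores at most $(3b-2)\beta$. The head therefore returns the RASP value up to an error of $1/(100k)$ per coordinate. Children's blocks precede their parents' blocks, so a causal mask does no harm.

The MLPs compute each XOR exactly. They apply to the sum of at most $k$ coordinates a piecewise linear function that is constant within $1/4$ of each integer. The logit of a candidate label is $\beta$ times its $\pm1$ inner product with `out[k].k`. The right label then has probability $(1+\exp(-2\beta))^{-b}\ge1-1/m$.

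On every input, all residual coordinates stay in $[0,1]$. All dimensions and weights are $\operatorname{poly}(k,\log m)$. ∎

## B Residual Vectors Depend on Few Inputs

We compose $Q,K,V$ with projection onto the ball of radius $B$. This preserves the Lipschitz constants and changes nothing on actual inputs. Put $\Lambda=4B^5$.

**Lemma B.1.** *Feed a layer two sequences of vectors that differ by $\Delta_j$ in norm at position $j$. Its two outputs at $i$ differ by at most*

$$\Lambda\Big(\Delta_i+\max_\alpha\sum_j\alpha_{ij}\Delta_j\Big),$$

*where $\alpha$ ranges over the attention patterns of all heads on both inputs.*

*Proof.* For one head, the two scores of position $j$ satisfy $|z_j-z'_j|\le B^2(\Delta_i+\Delta_j)$. Name the inputs so that the unprimed softmax has the larger normaliser. Then

$$\alpha_{ij}-\alpha'_{ij}\le\alpha_{ij}\big(1-\exp(z'_j-z_j)\big)\le\alpha_{ij}|z_j-z'_j|.$$

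Hence $\|\alpha_i-\alpha'_i\|_1\le2B^2(\Delta_i+\sum_j\alpha_{ij}\Delta_j)$. The head's output moves by at most

$$B\|\alpha_i-\alpha_i'\|_1+B\sum_j\alpha_{ij}\Delta_j\le3B^3\Big(\Delta_i+\sum_j\alpha_{ij}\Delta_j\Big).$$

Sum over at most $B$ heads, add the skip connection, and apply $\Phi$. ∎

We use the switching lemma in the following form (Håstad, 1986; O'Donnell, 2014, Chapter 4). Take a DNF or CNF of width at most $t$. Independently leave each input free with probability $p$, and otherwise fix it uniformly at random. The restricted function needs a decision tree of depth greater than $t$ with probability at most $(5pt)^t$.

**Lemma B.2.** *Let $z\in\{0,1\}^m$ be uniform, with $2\le m<n$, and let each of $n$ tokens depend on at most one bit of $z$. For $0<\xi\le1$ there is $s_0=(B^L\log n/\xi)^{O(L^2)}$ such that, with probability at least $1-n^{-4}$, every residual vector is moved by more than $\xi$ by at most $s_0$ single-bit flips.*

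*Proof.* **Sampling.** Replace each attention average by the mean of $N$ independent samples from the head's attention distribution, computed from the sampled model's own vectors. Draw each sample as the position that maximises its score plus independent Gumbel noise, breaking ties by index.

The mean of the samples has expected error at most $B/\sqrt N$. By McDiarmid's inequality, when $N\ge4B^2/\zeta^2$ the error exceeds $\zeta$ with probability at most $\exp(-N\zeta^2/8B^2)$. If no such error exceeds $\zeta$, Lemma B.1 shows that all vectors are within $(3\Lambda)^L\zeta$ of their true values.

Set $(3\Lambda)^L\zeta=\xi/2$ and take $N=O(B^2\zeta^{-2}\log(nLB))$. For each fixed $z$, the approximation then fails with probability at most $n^{-6}$. By averaging, we can fix the noise so that, for all but a fraction $n^{-5}$ of $z$, the sampled model is $\xi/2$-accurate at $z$ and at all $m$ neighbours of $z$.

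**A circuit.** The *transcript* of a vector in layer $0$ is its position and its input bit. The transcript of a later vector concatenates the previous transcript at its position with the transcripts of all its samples. A transcript determines the sampled vector and has at most $w=(BN+1)^L(\lceil\log n\rceil+1)$ bits.

Whether $j$ beats $j'$ for a given sample at $i$ is a function of three transcripts, and so is a DNF with at most $2^{3w}$ terms. Each bit of the winner's transcript is an OR over $j$ of an AND, stating that $j$ beats all rivals and has that bit set. All transcripts are therefore computed by an AND/OR circuit of depth $4L$ and size $2^{O(w)}$, not counting negations.

**Restriction.** Choose $t=O(w)$ so that the circuit size times $2^{-t}$ is at most $n^{-5}$. Apply $4L$ successive restrictions, each with parameter $1/(10t)$. An AND or OR of decision trees of depth $t$ is a CNF or DNF of width $t$. Applying the switching lemma level by level, every gate has a decision tree of depth at most $t$, except with probability $n^{-5}$. In that case, at any point, at most $wt$ free bits can change a given transcript.

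The combined restriction can be generated from a uniform $z$ by freeing each bit independently with probability $p=(10t)^{-4L}$. Suppose some transcript is changed by more than $s_0=4wt/p$ flips at $z$. By Chebyshev's inequality, more than $wt$ of those bits are freed with probability at least $1/2$. Such $z$ therefore have probability at most $2n^{-5}$.

When the sampled model is accurate at both points, a flip that preserves a transcript moves the true vector by at most $\xi$. The total failure probability is at most $3n^{-5}\le n^{-4}$, and $s_0=w^{O(L)}$ has the stated size. ∎

## C Unlinked Fragments Do Not Meet

Set

$$\xi=4^{-k}\theta_0,\quad s=2^ks_0,\quad M=\Big\lceil\frac{16(L+1)k2^ks}{\delta}\Big\rceil,\quad \kappa=\frac{\xi}{2BM},\quad r=\Big\lceil\frac8\kappa\Big\rceil+M .$$

Each of $1/\xi$, $s$, $\delta M$, $\delta/\kappa$ and $\delta r$ is at most $(2^kB\log m)^{O(L^3)}$. For large $c_0$ we therefore have $M\le\Gamma/\delta$ and $\kappa\ge\delta/\Gamma$.

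We need four definitions.

- A vector is *active* if $I_e>\xi$ for some slot $e$.
- A vector $h$ is *sensitive to $W\subseteq[k]$ at $S$* if $\|h(S)-h(S')\|>\xi$ for some $S'$ that agrees with $S$ outside $W$.
- The *neighbourhood* of $h_i^\ell$ in a run consists of $h_i^\ell$ and, for each head of layer $\ell+1$, the $r$ visible vectors $h_j^\ell$ with the highest scores from $i$. Ties are broken by index. If fewer than $r$ are visible, we take them all.
- A *cut* is a triple $(u,E,F)$, where $u\in C_g$ for a lookup $g$, $E=T_g\setminus\{u\}$, and $F=[k]\setminus(T_g\cup\{u\})$.

We also need one fact about programs:

$$\text{if } C_{g'} \text{ meets both } T_g \text{ and its complement, then } C_g\subseteq C_{g'}. \tag{2}$$

Indeed, $C_{g'}$ is connected in the tree, so it contains $g$ and the parent of $g$. Hence $g\in T_c$ for some $c\preceq g'$. If $g=c$, then (2) follows from transitivity of $\prec$. Otherwise $C_g\subseteq T_c\subseteq C_{g'}$.

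**Lemma C.1.** *Under the hypotheses of Theorem 4.1, the following hold together with probability at least $1-\delta$.*

*(G1) Each layer has at most $M$ active vectors.*

*(G2) For every cut $(u,E,F)$ and every $S\not\ni u$, no neighbourhood in run $S$ includes both a vector sensitive to $E$ at $S$ and a vector sensitive to $F$ at $S$. This includes the case where the two vectors coincide.*

*(G3) In each run $[k]\setminus\{e\}$, the model gives the original label probability at most $1/(3m)$.*

*Proof.* Give every record a *presence bit*, saying whether the record or its decoy is displayed. Draw the target's presence bits uniformly too, and call the resulting run $\sigma$. In this run the $m$ instances are exchangeable. An event that occurs for some $S$ with probability $q$ occurs at $\sigma$ with probability at least $2^{-k}q$.

For a fixed $J\subseteq[k]$, let the uniform bit $z_a$ flip the presence bits in $J$ of instance $a$. These flips preserve the distribution. Apply Lemma B.2 conditionally on everything else, and take a union over $J$. Except with probability $2^kn^{-4}$,

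$$\text{each vector in run }\sigma\text{ is sensitive to at most } s \text{ instances.} \tag{3}$$

Here a vector is sensitive to an instance if some change to that instance's presence bits moves it by more than $\xi$.

**(G1).** By exchangeability, the expected number of active vectors in a layer is at most

$$n2^k\big(s/m+2^kn^{-4}\big)\le3k2^ks.$$

By Markov's inequality and a union over layers, (G1) fails with probability at most $\delta/4$.

**(G2).** Fix a cut with $E$ and $F$ nonempty, since otherwise there is nothing to prove. Let $\mathcal A$ be the set of instances that display a decoy in slot $u$, and discard their hidden records for that slot. The *$E$-part* of an instance in $\mathcal A$ consists of its records, decoys, presence bits and positions for the slots in $E$. Define its *$F$-part* likewise.

The constraints (1) concern separate fields. Those that involve $u$ disappear when its record is discarded. By (2), each of the others lies entirely in $E$ or entirely in $F$. Since the blocks are shuffled independently, the distribution is unchanged when we permute the $E$-parts and the $F$-parts separately among $\mathcal A$.

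Now condition on:

- the set $\mathcal A$ and all data of the other instances;
- the decoys and positions for slot $u$;
- the unordered set of $E$-parts and the unordered set of $F$-parts.

This determines the prompt, all neighbourhoods, and the parts to which each vector is sensitive. If the target lies in $\mathcal A$, its own pair of parts is still uniform among the $|\mathcal A|^2$ pairs.

Suppose each vector is sensitive to at most $s$ parts of each kind. This property is determined by the conditioning and follows from (3). Then at most $n(L+1)(Br+1)^2s^2$ pairs affect a common neighbourhood. Also $|\mathcal A|\ge m/4$ except with probability $\exp(-m/8)$. There are at most $k^2$ cuts, so (G2) fails with probability at most

$$k^22^k\left(\frac{16n(L+1)(Br+1)^2s^2}{m^2}+2^kn^{-4}+\exp(-m/8)\right)\le\frac{(2^kB\log m)^{O(L^3)}}{\delta^2m}.$$

For large $c_0$ this is at most $\delta/4$.

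**(G3).** When record $e$ is hidden, its checksum field makes the label uniform and independent of the prompt and the answer position. The label's expected probability is $2^{-b}\le m^{-3}$. By Markov's inequality, (G3) fails with probability at most $3k/m^2\le\delta/4$. ∎

## D Proofs of the Main Theorems

From now on we assume (G1)–(G3), and the argument is deterministic. An *$e$-edge* is a pair of runs that differ only in slot $e$. Its *length* for a vector $h$ is the distance between the two values of $h$.

**Lemma D.1.** *Let $h$ be a residual vector, $g$ a lookup, $e\in T_g$ and $f\notin T_g$.*

*(i) Let $u\in C_g\setminus\{e,f\}$. Among runs that omit $u$, the vector $h$ cannot have both an $e$-edge and an $f$-edge longer than $2\xi$.*

*(ii) $\min(I_e,I_f)\le2\mu_{C_g}+2\xi$.*

*Proof.* For (i), let $(u,E,F)$ be the cut, and suppose both edges exist. Choose $S\not\ni u$ that agrees with the $e$-edge on $F$ and with the $f$-edge on $E$. Then $h(S)$ is more than $\xi$ from one endpoint of each edge. So $h$ is sensitive to both $E$ and $F$ at $S$, contradicting (G2).

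For (ii), choose $u\in C_g$ with $I_u=\mu_{C_g}$. If $u\in\{e,f\}$, the claim is immediate. Otherwise, deleting $u$ from both endpoints shortens an edge by at most $2I_u$, and (i) applies. ∎

The next lemma says that a layer advances the program by at most one step, even after patching.

**Lemma D.2.** *Let $C'\subsetneq C$ be variables, $\ell\ge1$, and $P$ any set of positions. In every run, recompute $h_i^\ell$ after replacing $h_j^{\ell-1}$ by its value in run $\emptyset$ for all $j\in P$. Call the result $\tilde h$.*

*Call $j\notin P$ relevant if $j=i$, or if a head at $i$ gives $j$ weight at least $\kappa$ in one of these recomputations. Suppose $\lambda\ge\xi$, and $\mu_{C'}(h_j^{\ell-1})\le\lambda$ for all relevant $j$. Then*

$$\mu_C(\tilde h)\le R\lambda/10 .$$

*Proof.* Write $h_j$ for the unpatched vector $h_j^{\ell-1}$. Note that $R/10\ge80k^2B^3\Lambda$, because $k,B\ge2$.

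Along any edge, patched vectors do not move and inactive vectors move by at most $\xi$. Unpatched active vectors that are not relevant contribute at most $2BM\kappa=\xi$ to the sum in Lemma B.1. Hence, for every slot $e$,

$$I_e(\tilde h)\le2\Lambda\Big(\max_{j\text{ relevant}}I_e(h_j)+\xi\Big), \tag{4}$$

where an empty maximum is zero. This proves the lemma when $C'$ is a singleton.

So let $C'=C_{g'}$ and $C=C_g$, and put $\varepsilon=4\lambda$. Lemma B.1 always gives $I_e(\tilde h)\le4B\Lambda$, which suffices if $5k^2B^2\varepsilon>1$. We may therefore assume $5k^2B^2\varepsilon\le1$.

**Three pieces.** Delete from the program's tree the edges joining $g$ and $g'$ to their parents. Three connected pieces remain. Lookup $g$ separates one of them, $Z$, from the other two, $X$ and $Y$. The set $C$ contains the endpoints of both deleted edges, so it meets all three pieces.

Slots $e,f$ in different pieces are separated by $g$ or $g'$, and $\mu_C\le\mu_{C'}$. So Lemma D.1(ii) gives $\min(I_e(h_j),I_f(h_j))\le\varepsilon$ for every relevant $j$.

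Say that a relevant $j$ has *type* $W\in\{X,Y,Z\}$ if $I_e(h_j)>4k\varepsilon$ for some $e\in W$. Every slot outside $W$ then has influence at most $\varepsilon$ on $h_j$. Thus, however the slots outside $W$ are set, some $e$-edge remains longer than $2k\varepsilon\ge2\xi$. In particular, $h_j$ is sensitive to $W$ at every run.

A position has at most one type. Name $X$ and $Y$ so that $i$ does not have type $Y$, and fix $u\in C\cap Y$.

Suppose, for a contradiction, that $\mu_C(\tilde h)>2\Lambda(4k\varepsilon+\xi)$. By (4), there are relevant positions $j_X$ and $j_Z$ of types $X$ and $Z$. We will find a run $S$, disjoint from $Y$, in which the neighbourhood of $h_i$ includes vectors sensitive to $X$ and to $Z$. This contradicts (G2) for the cut given by $g$ and $u$.

**The query.** For $W\in\{X,Z\}$, say that the query *follows* $W$ if, among runs disjoint from $Y$, the vector $h_i$ has an $e$-edge longer than $2k\varepsilon$ for some $e\in W$. In that case Lemma D.1(i) shows that, among these runs, all edges for the other piece have length at most $2\xi$.

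So the query follows at most one piece. If it follows $W$, then $h_i$ is sensitive to $W$ at every run disjoint from $Y$, because $2k\varepsilon-4k\xi\ge2\xi$. If it does not follow $W$, then $i$ does not have type $W$, so $j_W\ne i$.

For each $W\in\{X,Z\}$ that the query does not follow, choose a head and a run $S_W$ whose recomputation gives $j_W$ weight at least $\kappa$. Put $S'_W=\emptyset$ if $i\in P$, and $S'_W=S_W\setminus Y$ otherwise. Define

$$S=\begin{cases}(S'_Z\cap X)\cup(S_Z\cap Z)&\text{if the query follows }X,\\ (S_X\cap X)\cup(S'_X\cap Z)&\text{if the query follows }Z,\\ (S_X\cap X)\cup(S_Z\cap Z)&\text{if it follows neither.}\end{cases}$$

**Ranks.** Fix such a $W$. Compare the recomputation of run $S_W$ with the unpatched run $S$.

- The input at $i$ moves by at most $4k^2\varepsilon$. It first moves by at most $4k\varepsilon|Y|$ to reach $h_i(S'_W)$. It then moves to $h_i(S)$ along edges of pieces that the query does not follow.
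- The input at $j_W$ moves by at most $k\varepsilon$, because $S$ agrees with $S_W$ on $W$.
- The input at each inactive position, patched or not, moves by at most $k\xi\le k\varepsilon$.

So the scores of $j_W$ and of all inactive positions change by at most $5k^2B^2\varepsilon\le1$.

In the recomputation, $j_W$ has weight at least $\kappa$. Hence at most $\exp(2)/\kappa<8/\kappa$ positions have a score at least that of $j_W$ minus $2$. Any position that scores at least as high as $j_W$ in run $S$ is one of these, or is active. There are at most $r$ such positions, so $h_{j_W}$ lies in the neighbourhood of $h_i$ in run $S$.

For each of $X$ and $Z$, this neighbourhood now includes a vector sensitive to that piece at $S$: either $h_i$ or $h_{j_W}$. This is the required contradiction. Therefore

$$\mu_C(\tilde h)\le2\Lambda(4k\varepsilon+\xi)\le34k\Lambda\lambda\le R\lambda/10 .\qquad∎$$

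*Proof of Theorem 4.1.* We use throughout that $\xi\le\theta_\ell/16$ for every $\ell$.

(a) A vector that contains a variable is active, so (G1) applies.

(b) Lemma D.1(ii) gives $\mu_{C_g}>(3\theta_\ell-2\xi)/2>\theta_\ell$.

(c) Apply Lemma D.2 with $P=\emptyset$ and $\lambda=10\theta_{\ell-1}$. Relevant vectors are then sources, so

$$\mu_C(h_i^\ell)>\theta_\ell\quad\Longrightarrow\quad\text{some source has }\mu_{C'}>10\theta_{\ell-1}. \tag{5}$$

For the patching statement, let $P$ be the positions whose vectors in layer $\ell-1$ contain $C'$, and take $\lambda=\theta_{\ell-1}$. Then $\mu_C(\tilde h)\le\theta_\ell/10$.

(d) By (G3), corrupting any slot $e$ lowers the natural logarithm of the label's probability by at least $\ln3>1$. This logarithm is a $2B$-Lipschitz function of the final vector. Hence $I_e>1/(2B)=\theta_L$ for every $e$. ∎

*Proof of Theorem 4.2.* Let $J$ be a nonempty set that is not a variable. The smallest variable containing $J$ is some $C_g$, and $J$ meets both of its halves. So there are slots $e\in J\cap T_g$, $f\in J\setminus T_g$ and $u\in C_g\setminus J$.

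(a) If a vector held $J$, Lemma D.1(ii) would give

$$\mu_J\le2I_u+2\xi<\mu_J/2+2\xi .$$

Then $\mu_J<4\xi$, so the vector would not contain $J$.

(c) For every $J\subseteq[k]$, put $w_J=\sum_{S\subseteq J}(-1)^{|J\setminus S|}h(S)$. By Möbius inversion, $h(S)=\sum_{J\subseteq S}w_J$, with $w_\emptyset=h(\emptyset)$. If $J$ is nonempty and not a variable, take $e,f,u$ as above. By Lemma D.1(i), for one of $e$ and $f$, all its edges between subsets of $J$ have length at most $2\xi$. Pairing terms along these edges gives $\|w_J\|\le2^{|J|}\xi$. The sum of these bounds is at most $3^k\xi\le\theta_0$.

(b) Let $A$ be a half of a variable $C$. Any $e\in A$ and $f\notin A$ are separated by a lookup whose variable includes $C$. Lemma D.1(ii) thus gives $\min(\mu_A,I_f)\le2\mu_C+2\xi$. Consequently,

$$\text{a vector that contains } A \text{ and has } \mu_A>8\mu_C+8\xi \text{ holds } A. \tag{6}$$

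By Theorem 4.1(d), every variable is contained in some vector. Fix $C=C_g$, and let $h_i^\ell$ contain $C$ with $\ell$ minimal. Then $\ell\ge1$, because a vector in layer $0$ depends on one token. All vectors in layer $\ell-1$ have $\mu_C\le\theta_{\ell-1}$.

For each half $A$ of $C$, (5) gives a source with $\mu_A>10\theta_{\ell-1}$. By (6), that source holds $A$. The two sources are distinct, because no vector can hold two disjoint sets.

It remains to show that $h_i^\ell$ holds $C$. If $C=[k]$, this is immediate. Otherwise $C$ is a half of a variable $C^+$. Lemma D.2, with $P=\emptyset$ and $\lambda=\theta_{\ell-1}$, gives $\mu_{C^+}(h_i^\ell)\le\theta_\ell/10$. Since $\ell\ge1$, we have $8\theta_\ell/10+8\xi<\theta_\ell$, so (6) applies.

Thus every $C_g$ is held, and $\ell$ is the first layer in which it is held. Every singleton is a half of some $C_g$, so it is held too. ∎
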